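\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[inline]{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}[1]{\{0,1\}^{#1}}
\newcommand{\sym}[1]{\mathcal{S}_{#1}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\wid}{width}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}

\title{Optimal Aggregation of Symmetric Cuts in Benders Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the master problem of a Benders decomposition (BD) is symmetric, each Benders cut comes with an orbit of equally valid cuts.
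For $n$ binary variables permuted by a product of symmetric groups, Hojny and Roy showed that $n$ further binary variables suffice to replace every orbit by one inequality.
Their model is of linear size but has a weak LP relaxation, whereas models based on sorting networks lose nothing but have size $\Theta(n\log n)$.

We determine the optimal trade-off between size and strength.
For the symmetric group, a model whose LP relaxation has relative loss at most $\varepsilon$ requires size $\Theta(n\log(2\min\{n,1/\varepsilon\}))$, and this size is attained without new integer variables.
The bound extends to products and remains tight.
In particular, linear size is compatible with any fixed accuracy.
We then turn to other permutation groups.
We characterize the groups for which the aggregated cuts need only $n$ variables, find the exact minimum number of variables for column symmetries, and give asymptotically tight bounds for identical blocks with arbitrary internal symmetries.
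\end{abstract}

\section{Introduction}

We study Benders master problems
\begin{equation}\label{eq:master}
  \min\{c^\top x+z : Ax\le b,\ \alpha^\top x+\beta\le z \text{ for all }(\alpha,\beta)\in\mathcal I,\ x\in\B{n},\ z\in\R\},
\end{equation}
whose cuts $(\alpha,\beta)\in\mathcal I$ are produced one at a time by an oracle~\cite{benders}.
Suppose that a group $\Pi$ of permutations of the $x$-variables leaves~\eqref{eq:master} invariant.
A single oracle call then certifies all inequalities $\alpha^\top\pi(x)+\beta\le z$, $\pi\in\Pi$.
There may be exponentially many of them, so one would like to impose them without listing them.

Building on Riise et al.~\cite{riise}, Hojny and Roy~\cite{HR} achieve this when $\Pi=\bigotimes_{G\in\G}\sym{G}$ is the product of the symmetric groups on the classes of a partition $\G$ of $[n]=\{1,\dots,n\}$.
They add binary variables $\zeta^k_G$ subject to
\begin{equation}\label{eq:oldlink}
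  k\,\zeta^k_G\ \le\ \sum_{j\in G}x_j\ \le\ k-1+(|G|-k+1)\,\zeta^k_G,\qquad G\in\G,\ k\in[|G|],
\end{equation}
which makes $\zeta_G$ the non-increasing rearrangement of $x_G$.
Let $\alpha^k_G$ be the $k$-th largest entry of $\alpha_G$.
Their aggregation theorem~\cite[Thm.~9]{HR} states that, for binary $x$, the orbit of $(\alpha,\beta)$ is equivalent to
\begin{equation}\label{eq:cut}
  \sum_{G\in\G}\sum_{k=1}^{|G|}\alpha^k_G\,\zeta^k_G+\beta\le z.
\end{equation}
In their experiments, this model speeds up BD by up to two orders of magnitude.

The theorem has its price: it doubles the number of integer variables and weakens the LP relaxation~\cite[Ex.~10]{HR}.
Both defects can be removed with Goemans' sorting network description of the permutahedron~\cite{goemans}.
This description was generalized by Kaibel and Pashkovich~\cite{KP}, used for permutation-invariant sets by Kim et al.~\cite{KTR}, and applied to orbits of cover inequalities by Hojny and Roy~\cite{HRknap}.
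The resulting models, however, have size $\Theta(n\log n)$.
Moreover, among permutation groups, all these constructions are confined to products of symmetric groups.
They do not cover cuts involving several rows of a variable matrix whose columns are permuted, although such cuts can be separated in polynomial time~\cite{bendotti}.
Two questions remain:
\begin{enumerate*}[label={(Q\arabic*)},ref={Q\arabic*}]
\item\label{Q1} \emph{How strong can an aggregated model of a given size be?}
\item\label{Q2} \emph{How many variables does aggregation require for other groups?}
\end{enumerate*}

\paragraph{Outline.}
Section~\ref{sec:def} defines aggregations and measures the loss in their LP relaxations.
Section~\ref{sec:size} settles~\eqref{Q1} for products of symmetric groups.
Theorem~\ref{thm:tradeoff} shows that the least size of an aggregation with loss at most $\varepsilon$ is
\[
  \Theta\Big(\sum_{G\in\G}|G|\log\big(2\min\{|G|,1/\varepsilon\}\big)\Big).
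\]
The optimal model keeps the cuts~\eqref{eq:cut} and replaces~\eqref{eq:oldlink} by constraints on continuous variables.
For fixed~$\varepsilon>0$, it combines the linear size of~\eqref{eq:oldlink} with almost the full strength of sorting networks.
Section~\ref{sec:groups} addresses~\eqref{Q2}.
It characterizes the groups for which $n$ variables suffice and develops a tool for lower bounds.
Section~\ref{sec:app} uses this tool to extend the aggregation theorem, with optimal or nearly optimal numbers of variables, to column symmetries, identical blocks, and assignment problems.

\section{Cut Aggregation}\label{sec:def}

Lower bounds require a definition that covers all models of the above kind.
A permutation $\pi\in\sym{n}$ acts on $\R^n$ by $\pi(x)_{\pi(j)}=x_j$.
Let $\Pi\le\sym{n}$ and let $X\subseteq\B{n}$ be non-empty and $\Pi$-invariant.
Unless stated otherwise, $X=\B{n}$.
For $\alpha,x\in\R^n$, put
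\[
  h(\alpha,x)=\max_{\pi\in\Pi}\alpha^\top\pi(x),\qquad \bar x=\frac1{|\Pi|}\sum_{\pi\in\Pi}\pi(x).
\]
Thus $(x,z)$ satisfies the orbit of $(\alpha,\beta)$ if and only if $h(\alpha,x)+\beta\le z$.

\begin{definition}\label{def:agg}
An \emph{aggregation} consists of a linear system describing a polyhedron $Q$ of points $(x,\zeta,y)\in[0,1]^n\times\R^r\times\R^p$, optional integrality conditions on entries of $(\zeta,y)$, and an affine function $L_\alpha\colon\R^r\to\R$ for each $\alpha\in\R^n$.
Points of $Q$ that meet the integrality conditions are called \emph{feasible}.
For every finite non-empty $\mathcal J\subseteq\R^n\times\R$ and every $(x,z)\in X\times\R$, the following must be equivalent:
\begin{itemize}
\item $h(\alpha,x)+\beta\le z$ for all $(\alpha,\beta)\in\mathcal J$;
\item some feasible $(x,\zeta,y)$ satisfies $L_\alpha(\zeta)+\beta\le z$ for all $(\alpha,\beta)\in\mathcal J$.
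\end{itemize}
The \emph{width} of the aggregation is $r$.
Its \emph{size} is the total number of variables, constraints, and non-zero coefficients of the system.
It has \emph{loss at most} $\varepsilon$ if
\begin{equation}\label{eq:loss}
  L_\alpha(\zeta)\ge(1-\varepsilon)\,h(\alpha,x)+\varepsilon\,\alpha^\top\bar x
  \qquad\text{for all }\alpha\in\R^n\text{ and }(x,\zeta,y)\in Q.
\end{equation}
\end{definition}

The system is fixed before any cut is known, and each cut adds one inequality.
An $x$-variable may appear in this inequality through a copy in $\zeta$, so the width counts all variables other than $z$ that the cuts use.

The right-hand side of~\eqref{eq:loss} equals $h(\alpha,(1-\varepsilon)x+\varepsilon\bar x)$.
Hence, if $(x,z)$ is allowed by the LP relaxation of the aggregated model, then $((1-\varepsilon)x+\varepsilon\bar x,z)$ satisfies every symmetric copy of every added cut.
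For $\alpha\ge0$, we obtain in particular $L_\alpha(\zeta)\ge(1-\varepsilon)h(\alpha,x)$.
These guarantees hold pointwise, so they persist when branching destroys the symmetry of the LP.

\begin{example}
The model~\eqref{eq:oldlink}--\eqref{eq:cut} is an aggregation of width $n$.
Let $\Pi=\sym{n}$ with $n\ge2$, and let $x=\alpha=e_1$.
The point $\zeta=e_1/n$ satisfies~\eqref{eq:oldlink} and gives $L_\alpha(\zeta)=1/n=\alpha^\top\bar x$, while $h(\alpha,x)=1$.
Therefore~\eqref{eq:loss} fails for every $\varepsilon<1$.
\end{example}

\begin{observation}\label{obs}
The equivalence in Definition~\ref{def:agg} holds if and only if, for each $x\in X$,
\begin{enumerate}[label=(\roman*)]
\item every feasible $(x,\zeta,y)$ satisfies $L_\alpha(\zeta)\ge h(\alpha,x)$ for all $\alpha$, and
\item for any finitely many $\alpha$, some feasible $(x,\zeta,y)$ satisfies these inequalities with equality.
\end{enumerate}
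\end{observation}

Sufficiency is immediate.
For necessity of~(i), take $\mathcal J=\{(\alpha,0)\}$ and $z=L_\alpha(\zeta)$.
For~(ii), take the cuts $(\alpha,-h(\alpha,x))$ and $z=0$.

\section{Size and Strength}\label{sec:size}

This section answers~\eqref{Q1}.
Logarithms are to base~$2$, we set $1/0=\infty$, and all hidden constants in this section are absolute.

\begin{theorem}\label{thm:tradeoff}
Let $\Pi=\bigotimes_{G\in\G}\sym{G}$ and $\varepsilon\in[0,1)$.
Put $\mu_G=\min\{|G|,1/\varepsilon\}$ and $\Lambda=\sum_{G\in\G}|G|\log(2\mu_G)$.
\begin{enumerate}[label=(\alph*)]
\item There is an aggregation of size $O(\Lambda)$ and loss at most $\varepsilon$ that has no integrality conditions.
Its cuts are~\eqref{eq:cut}, and for binary $x$ it forces $\zeta_G$ to be the non-increasing rearrangement of $x_G$.
\item Every aggregation of loss at most $\varepsilon$, with or without integrality conditions, has size at least $\Lambda/15$.
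\end{enumerate}
\end{theorem}

By the last statement in~(a), the compact and lifted conflict cuts that~\cite{HR} writes in the $\zeta$-variables remain correct in the new model.

To prove~(a), we use sorting networks only on short pieces of $x$.
The sorted pieces are compressed and then merged along a binary tree.
This pattern comes from quantile summaries for data streams~\cite{mergeable,biased}, and geometrically spaced ranks also appear in ordered optimization~\cite{CS}.
The difficulty here is that an LP need not follow the intended computation, so the error has to be bounded for \emph{every} solution of the constraints.
We do so with an approximate version of majorization (Lemma~\ref{lem:maj}) that tolerates compression (Lemma~\ref{lem:grid}).

\paragraph{Approximate Majorization}
For $u\in\R^m$ and $k\in\{0,\dots,m\}$, let $T_k(u)$ be the sum of the $k$ largest entries of $u$.
For $\tau\in\R$, let
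\[
  \Phi^+_u(\tau)=\sum_{i=1}^m\max\{u_i-\tau,0\},\qquad
  \Phi^-_u(\tau)=\sum_{i=1}^m\max\{\tau-u_i,0\}.
\]
For $u,v\in\R^m$ and $\delta\in[0,1]$, we write $v\succeq_\delta u$ if $T_m(v)=T_m(u)$ and both $\Phi^+_v\ge(1-\delta)\Phi^+_u$ and $\Phi^-_v\ge(1-\delta)\Phi^-_u$ hold on $\R$.

\begin{lemma}\label{lem:maj}
Let $u,v,w\in\R^m$.
\begin{enumerate}[label=(\alph*)]
\item We have $v\succeq_0u$ if and only if $T_k(v)\ge T_k(u)$ for all $k$, with equality for $k=m$.
\item If $w\succeq_{\delta'}v\succeq_\delta u$ and $\delta+\delta'\le1$, then $w\succeq_{\delta+\delta'}u$.
If $v\succeq_\delta u$ and $v'\succeq_\delta u'$ for some $u',v'\in\R^{m'}$, then the concatenations satisfy $(v,v')\succeq_\delta(u,u')$.
\item If $v\succeq_\delta u$, then $T_k(v)\ge(1-\delta)T_k(u)+\delta\frac kmT_m(u)$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~(a) follows from the identities
\[
  \Phi^+_u(\tau)=\max_k\,(T_k(u)-k\tau),\quad
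  T_k(u)=\min_\tau\,(k\tau+\Phi^+_u(\tau)),\quad
  \Phi^+_u(\tau)-\Phi^-_u(\tau)=T_m(u)-m\tau.
\]
Part~(b) holds because $(1-\delta)(1-\delta')\ge1-\delta-\delta'$ and $\Phi^\pm$ is additive under concatenation.
The last two identities also give
\[
  T_k(u)-\tfrac kmT_m(u)=\min_\tau\Big(\big(1-\tfrac km\big)\Phi^+_u(\tau)+\tfrac km\Phi^-_u(\tau)\Big).
\]
Hence $v\succeq_\delta u$ implies $T_k(v)-\frac kmT_m(v)\ge(1-\delta)(T_k(u)-\frac kmT_m(u))$, which is~(c).
\end{proof}

A \emph{grid} is a set $K\subseteq\{0,\dots,m\}$ containing $0$ and $m$.
Consecutive elements $p<p'$ of $K$ define a \emph{band} $\{p+1,\dots,p'\}$.
Let $u^K$ arise from $u$ by sorting it non-increasingly and replacing the entries of each band by their mean.
Then $k\mapsto T_k(u^K)$ is the linear interpolation of the values $T_k(u)$, $k\in K$.

\begin{lemma}\label{lem:grid}
For $m\ge1$ and $\delta\in(0,1]$, there is a grid $K=K(m,\delta)$ with $O(\delta^{-1}\log(2m))$ elements such that $u\succeq_0u^K\succeq_\delta u$ for all $u\in\R^m$.
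\end{lemma}
\begin{proof}
Let $p_0=0$ and $p_{i+1}=p_i+\max\{1,\lfloor\delta p_i\rfloor\}$.
Let $K$ consist of the numbers $p_i$ and $m-p_i$ with $p_i\le m$.
Since $p_1=1$ and $p_{i+1}\ge(1+\delta/2)p_i$, the bound on $|K|$ holds.
By construction, every band with at least two elements satisfies $p'-p\le\delta\min\{p,m-p'\}$.

Concavity of $k\mapsto T_k(u)$ and Lemma~\ref{lem:maj}(a) give $u\succeq_0u^K$.
For the second relation, assume that $u$ is sorted and fix $\tau$.
Averaging a band changes $\Phi^\pm(\tau)$ only if $u_{p+1}>\tau>u_{p'}$.
At most one band has this property, and it has at least two elements.
Its entire contribution to $\Phi^+_u(\tau)$ is at most
\[
  (p'-p)(u_{p+1}-\tau)\le\delta p\,(u_{p+1}-\tau)\le\delta\,\Phi^+_u(\tau).
\]
Likewise, its contribution to $\Phi^-_u(\tau)$ is at most $\delta(m-p')(\tau-u_{p'})\le\delta\,\Phi^-_u(\tau)$.
\end{proof}

\paragraph{Extended Formulation}
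The short pieces are handled by the following known construction, whose proof we recall.

\begin{proposition}[cf.~\cite{goemans,HRknap,KTR}]\label{prop:network}
There is a linear system of size $O(m\log(2m))$ in $u\in\R^m$, $o_0,\dots,o_m$, and further variables with two properties.
Every solution has $o_k\ge T_k(u)$ for all $k$ and $o_m=T_m(u)$.
For every $u$, some solution has $o_k=T_k(u)$ for all $k$.
\end{proposition}
\begin{proof}
Take a sorting network with $O(m\log(2m))$ comparators~\cite{AKS}.
Model a comparator with inputs $a,a'$, upper output $c$, and lower output $c'$ by $c\ge a$, $c\ge a'$, and $c+c'=a+a'$.
Let $o_k$ be the running sum of the first $k$ outputs.
Sorting $u$ yields a solution with $o_k=T_k(u)$.
Given any solution, mark the $k$ largest inputs and route the marks through the network like the ones of a binary vector.
The sum over the marked wires never decreases, and the marks arrive at the first $k$ outputs.
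The sum over all wires is preserved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(a)]
The quantities $L_\alpha(\zeta)$, $h(\alpha,x)$, and $\alpha^\top\bar x$ are sums over the classes of $\G$.
We may therefore assume $\Pi=\sym{n}$ and drop the index $G$.
Besides $0\le x\le1$, the system has three parts.

\emph{Step 1: binary points.}
A Boolean circuit with $O(n)$ gates can sort $n$ bits~\cite{MP}.
Indeed, a balanced tree of adders computes $\sum_jx_j$ in binary with $O(\sum_\ell(\ell+1)n/2^\ell)=O(n)$ gates.
A decoder and a chain of OR gates convert the result to unary with $O(n)$ more gates.
Write this circuit with AND and NOT gates.
Model $c=a\wedge a'$ by $0\le c\le a$, $c\le a'$, $c\ge a+a'-1$, and $c=\neg a$ by $c=1-a$.
Let $\zeta^1,\dots,\zeta^n$ be the outputs.
For binary $x$, induction over the gates shows that these constraints have a unique solution, in which $\zeta$ is the non-increasing rearrangement of $x$.

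\emph{Step 2: fractional points.}
We construct a system of size $O(n\log(2\mu))$ that shares only $x$ with Step~1, together with linear expressions $F(1),\dots,F(n)$ of at most two terms each, such that
\begin{enumerate}[label=(P\arabic*)]
\item every solution has $F(k)\ge(1-\varepsilon)T_k(x)+\varepsilon\frac knT_n(x)$ for all $k$, and $F(n)=T_n(x)$;
\item for every $x$, some solution has $F(k)\le T_k(x)$ for all $k$.
\end{enumerate}
If $\varepsilon=0$ or $n<2\lceil\varepsilon^{-3}\rceil$, then $n\le4\mu^3$, and Proposition~\ref{prop:network} with $F(k)=o_k$ suffices.
Otherwise $\mu=1/\varepsilon$.
Put $m_0=\lceil\varepsilon^{-3}\rceil$ and let $t$ be maximal with $2^tm_0\le n$.
Split $[n]$ into $2^t$ sets with between $m_0$ and $2m_0$ elements, and make them the leaves of a complete binary tree.
Identify each node with the union $B$ of the leaves below it.
At height $\ell\ge0$, there are at most $n/(2^\ell m_0)$ nodes, each with $|B|\le2^{\ell+1}m_0$.
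Put $\delta_\ell=\varepsilon/(2(\ell+1)^2)$, so that $\sum_\ell\delta_\ell<\varepsilon$.

Consider a node $B$ at height $\ell$.
Let $m=|B|$ and $K=K(m,\delta_\ell)$.
Introduce variables $f(k)$, $k\in K$, with $f(0)=0$, and extend $f$ to $[0,m]$ by linear interpolation.
Require $f$ to be concave, which takes at most $|K|$ inequalities.
Then $v_B=(f(k)-f(k-1))_{k\in[m]}$ is non-increasing and $T_k(v_B)=f(k)$.

If $B$ is a leaf, let $u_B=x_B$.
Apply Proposition~\ref{prop:network} to $x_B$ and require $f(k)\ge o_k$ for $k\in K$ as well as $f(m)=o_m$.

If $B$ has children $B'$ and $B''$, whose data we mark by primes, let $u_B=(v_{B'},v_{B''})$.
Require $f(m)=f'(m')+f''(m'')$ and
\begin{equation}\label{eq:merge}
  f(i+j)\ge f'(i)+f''(j)
\end{equation}
for all integers $0\le i\le m'$ and $0\le j\le m''$ such that $i+j\in K$ and at least one of $i\in K'$, $j\in K''$ holds.
These are at most $|K|(|K'|+|K''|)$ inequalities with at most five terms each.
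For $k\in K$, the piecewise linear function $i\mapsto f'(i)+f''(k-i)$ has maximum $T_k(u_B)$.
The maximum is attained at a breakpoint or an endpoint of its domain, where $i\in K'$ or $k-i\in K''$.
Thus~\eqref{eq:merge} says precisely that $f(k)\ge T_k(u_B)$ for all $k\in K$.

At every node, every solution therefore has $f(k)\ge T_k(u_B)$ on $K$, with equality for $k=m$.
Interpolation, Lemma~\ref{lem:maj}(a), and Lemma~\ref{lem:grid} give
\[
  v_B\succeq_0(u_B)^K\succeq_{\delta_\ell}u_B.
\]
By Lemma~\ref{lem:maj}(b) and induction, $v_B\succeq_{\delta_0+\dots+\delta_\ell}x_B$.
Let $F$ be the function $f$ of the root.
Then~(P1) follows from Lemma~\ref{lem:maj}(c).
For~(P2), sort exactly at the leaves and choose $v_B=(u_B)^K$ from the leaves upwards.
This satisfies all constraints, and $x_B\succeq_0v_B$ holds by induction.

The sorting networks have total size $O(n\log(2m_0))=O(n\log(2/\varepsilon))$.
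A grid at height $\ell$ has $O((\ell+1)^3\varepsilon^{-1}\log(2/\varepsilon))$ elements.
The remaining constraints thus have size
\[
  O\Big(\sum_{\ell\ge0}\frac{n\varepsilon^3}{2^\ell}\cdot\frac{(\ell+1)^6\log^2(2/\varepsilon)}{\varepsilon^2}\Big)
  =O\big(n\varepsilon\log^2(2/\varepsilon)\big)=O(n).
\]

\emph{Step 3: linking.}
Introduce $s_0=0$ and $s_k=s_{k-1}+\zeta^k$.
Require $s_k\ge F(k)$ for $k\in[n-1]$ and $s_n=F(n)$.
For binary $x$, Step~1 forces $s_k=T_k(x)$, and (P1) and (P2) show that the whole system has a solution.
By the rearrangement inequality, $L_\alpha(\zeta)=\sum_k\alpha^k\zeta^k=h(\alpha,x)$ for all $\alpha$.
Hence we have an aggregation by Observation~\ref{obs}.

For an arbitrary point of $Q$, summation by parts yields
\[
  L_\alpha(\zeta)=\sum_{k=1}^{n-1}(\alpha^k-\alpha^{k+1})\,s_k+\alpha^ns_n.
\]
Replacing each $s_k$ by $T_k(x)$ turns the right-hand side into $h(\alpha,x)$.
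Replacing it by $\frac knT_n(x)$ gives $\alpha^\top\bar x$.
Since $\alpha^k\ge\alpha^{k+1}$ and $s_n=T_n(x)$, Property~(P1) implies~\eqref{eq:loss}.
\end{proof}

\paragraph{Lower Bound}
We count faces, as Goemans~\cite{goemans} does for exact formulations of the permutahedron and Ben-Tal and Nemirovski~\cite{BTN} do for approximations of the second-order cone.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(b)]
Let the system have $M$ inequalities.
Fix $\alpha$ with $\alpha_G=(1,2,\dots,|G|)/|G|$ for all $G\in\G$, and let $\psi(x)=\min\{L_\alpha(\zeta):(x,\zeta,y)\in Q\}$.
Each $x\in[0,1]^n$ is a convex combination of binary vectors that are sorted by the same permutation as $x$, and $h(\alpha,\cdot)$ is linear on their convex hull.
Observation~\ref{obs}(ii), convexity of $Q$, and~\eqref{eq:loss} therefore give
\[
  (1-\varepsilon)h(\alpha,x)\le\psi(x)\le h(\alpha,x),\qquad x\in[0,1]^n.
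\]

For each of the $|\Pi|$ points $u=\pi(\alpha)$, choose a point $q_u\in Q$ attaining $\psi(u)$.
Suppose that the same inequalities are tight at $q_u$ and $q_v$.
Then $\frac12(q_u+q_v)$ attains $\psi(\frac12(u+v))$.
Otherwise, there would be an improving feasible direction at this midpoint that leaves $x$ unchanged, and it would also be a feasible direction at $q_u$.
As $h(\alpha,u)=h(\alpha,v)=\|\alpha\|_2^2$, we conclude that
\[
  \|\alpha\|_2\,\big\|\tfrac{u+v}2\big\|_2\ \ge\ h\big(\alpha,\tfrac{u+v}2\big)\ \ge\ \tfrac12\big(\psi(u)+\psi(v)\big)\ \ge\ (1-\varepsilon)\|\alpha\|_2^2.
\]
The parallelogram law gives $\|u-v\|_2^2\le8\varepsilon\|\alpha\|_2^2\le8\varepsilon n$.
Hence $\|u-v\|_1\le\eta n$ for $\eta=3\sqrt\varepsilon$.

The entries of $d=u-v$ in class $G$ are integer multiples of $1/|G|$.
For $\eta>0$, the number of such vectors with $\|d\|_1\le\eta n$ is at most
\[
  \sum_d e^{\,n-\|d\|_1/\eta}\le e^n\prod_{G\in\G}(1+2\eta|G|)^{|G|},
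\]
because $\sum_{i\in\Z}e^{-|i|/a}\le1+2a$ for $a>0$.
The final bound also holds for $\eta=0$, where only $d=0$ occurs.
There are at most $2^M$ sets of tight inequalities, and $|\Pi|\ge\prod_G(|G|/e)^{|G|}$.
Consequently,
\[
  2^M\ge\prod_{G\in\G}\big(e^2(1/|G|+2\eta)\big)^{-|G|}\ge\prod_{G\in\G}\big(\sqrt{\mu_G}/64\big)^{|G|},
\]
where we used $1/|G|+2\eta\le7/\sqrt{\mu_G}$ and $7e^2<64$.
Taking logarithms gives $\Lambda\le2M+13n$.
The size is at least $\max\{M,n\}$, which proves the claim.
\end{proof}

\section{General Symmetry Groups}\label{sec:groups}

We now let $\Pi$ be arbitrary and write $\wid(X,\Pi)$ for the least width of an aggregation.
For an orbit $O\subseteq X$, let $h_O(\alpha)=\max_{x\in O}\alpha^\top x$ be its support function, so that $h_O=h(\cdot,x)$ for $x\in O$.
Recall that $h_O$ is differentiable at $\alpha$ if and only if the maximizer is unique.

\begin{proposition}\label{prop:dim}
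The number $\wid(X,\Pi)$ equals the dimension of the affine hull of the functions $h_O$, $O\subseteq X$.
It is attained by an aggregation with loss $0$ and without integrality conditions.
\end{proposition}
\begin{proof}
Let $d$ be this dimension.
Choose a finite set $W\subseteq\R^n$ such that the restrictions of the $h_O$ to $W$ still have affine dimension $d$.
In an aggregation of width $r$, these restrictions lie in the image of the affine map $\zeta\mapsto(L_\alpha(\zeta))_{\alpha\in W}$ by Observation~\ref{obs}(ii).
Hence $r\ge d$.

Conversely, coordinates on the affine hull give points $\zeta(x)\in\R^d$ and affine functions $L_\alpha$ with $h(\alpha,x)=L_\alpha(\zeta(x))$ for $x\in X$.
Let $Q=\conv\{(x,\zeta(x)):x\in X\}$.
Each $x\in X$ is a vertex of the cube, so $(x,\zeta)\in Q$ forces $\zeta=\zeta(x)$.
Convexity of $h(\alpha,\cdot)$ gives $L_\alpha(\zeta)\ge h(\alpha,x)$ on all of $Q$.
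\end{proof}

If $0\in X$, the affine hull is the linear span.
Question~\eqref{Q2} thus asks for the linear relations among the support functions of binary orbits.
For orbits of arbitrary real vectors, it is known that reflection groups are special among finite groups.
Only for them are the orbit polytopes closed under Minkowski addition~\cite{gichev}, and only for them is $h$ a positive definite kernel~\cite{MQ}.
The next theorem is a counterpart for binary vectors and a converse of~\cite[Thm.~9]{HR}.

\begin{theorem}\label{thm:converse}
Let $\G$ be the partition of $[n]$ into $\Pi$-orbits.
Then $\wid(\B{n},\Pi)\ge n$.
Equality holds if and only if $\Pi$ and $\bigotimes_{G\in\G}\sym{G}$ have the same orbits on $\B{n}$.
\end{theorem}
\begin{proof}
We identify binary vectors with subsets of $[n]$.
Fix an ordering of $[n]$ and let $S_k$ consist of its first $k$ elements.
On the cone of all $\alpha$ that are non-increasing in this ordering, $h(\alpha,S_k)=\sum_{j\in S_k}\alpha_j$.
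These $n$ functions are linearly independent, so the width is at least $n$.
If the two groups have the same binary orbits, the model~\eqref{eq:oldlink}--\eqref{eq:cut} shows equality.

Assume now that the width is $n$.
For every ordering, the functions $h(\cdot,S_k)$ then span all $h_O$, so each $h_O$ is linear on the corresponding cone.
The normal cone of an edge of $\conv(O)$ has dimension $n-1$ and consists of points where $h_O$ is not differentiable.
It must therefore lie in a hyperplane $\alpha_i=\alpha_j$, that is, the edge is parallel to $e_i-e_j$.
A family of sets of equal size whose convex hull has only such edges is the family of bases of a matroid~\cite{GGMS}.
This applies to every orbit $O$.

Call $(|S\cap G|)_{G\in\G}$ the \emph{profile} of $S$.
Suppose that two sets with the same profile lie in different orbits, and choose their size minimal.
By exchanging one element at a time, we find such sets of the form $S\cup\{a_1\}\in O_1$ and $S\cup\{a_2\}\in O_2$, where $O_1\ne O_2$ and $a_1,a_2\in G\setminus S$ for some $G\in\G$.
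As $G$ is an orbit, $S$ is non-empty.
Pick $s\in S$, let $G'$ be its class, and put $R=S\setminus\{s\}$ and $U=(G\cup G')\setminus R$.

For $i\in\{1,2\}$, let $E_i$ consist of the pairs $\{u,v\}$ with $R\cup\{u,v\}\in O_i$.
By comparing profiles, these pairs lie in $U$.
They are the bases of a rank-two matroid, obtained by contracting $R$.
For $u\in U$, the set $R\cup\{u\}$ has the profile of $S$ or of $R\cup\{a_i\}$.
By minimality, it lies in the orbit of that set, so it extends to a member of $O_i$.
Thus the matroid has no loop in $U$.
Consequently, $(U,E_i)$ is a complete multipartite graph with at least two parts, namely the parallel classes.
Such a graph is connected and has a disconnected complement.
This is a contradiction, because $E_1\cap E_2=\emptyset$.
\end{proof}

\paragraph{Isolating an Orbit}
Stronger bounds require us to exclude linear relations.
If $h_O$ occurs in a relation, then wherever it is not differentiable, another function in the relation must fail to be differentiable too.
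For a generic normal vector of an edge of $\conv(O)$, this determines a point of the other orbit on the coordinates in which the endpoints differ.
Choosing the normal vector from the hitting times of a random walk determines that point on many more coordinates.

\begin{lemma}\label{lem:walk}
Let $\sum_{O'}c_{O'}h_{O'}=0$, where $O'$ ranges over the binary orbits, and let $c_O\ne0$.
Let $x,x'$ be adjacent vertices of $\conv(O)$ and put $D=\{j:x_j\ne x'_j\}$.
Let $H$ be the group generated by $P=\{\pi\in\Pi:\pi(x)=x'\}$, and let $\bar D=\{\pi(j):\pi\in H,\ j\in D\}$.
Then some orbit $O'\ne O$ with $c_{O'}\ne0$ contains a point that agrees with $x$ on $\bar D$.
\end{lemma}
\begin{proof}
Let $\rho$ be the random permutation obtained by drawing a uniform element of $P$ and inverting it with probability $\frac12$.
The random walk $j\mapsto\rho(j)$ is symmetric, and its communicating classes are the $H$-orbits.
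For $j\in\bar D$, the expected number $w_j$ of steps needed to reach $D$ is therefore finite.
Put $w_j=0$ for $j\notin\bar D$.
Then $w\ge0$, $w$ vanishes on $D$, and
\begin{equation}\label{eq:walk}
  \mathbb E\,w_{\rho(j)}=w_j-1\quad(j\in\bar D\setminus D),\qquad
  \mathbb E\,w_{\rho(j)}=w_j\quad(j\notin\bar D).
\end{equation}
Write $w(J)=\sum_{j\in J}w_j$ and define $\hat\alpha_j=(2x_j-1)w_j$.
Every binary $u$ satisfies
\begin{equation}\label{eq:deficit}
  \hat\alpha^\top(x-u)=w(\{j:u_j\ne x_j\})=w(\{j:u_j\ne x'_j\}).
\end{equation}
In particular, $x$ and $x'$ both maximize $\hat\alpha$ over $O$.
So $\hat\alpha$ lies in the normal cone of their edge, which is full-dimensional in the hyperplane orthogonal to $d=x'-x$.
Choose $\alpha$ in this cone such that $\|\alpha-\hat\alpha\|_1<1$ and $\alpha$ is orthogonal to no vector of $\{0,\pm1\}^n\setminus\{0,\pm d\}$.

As $h_O$ is not differentiable at $\alpha$, the same is true for some $h_{O'}$ with $O'\ne O$ and $c_{O'}\ne0$.
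Hence $\alpha$ has two maximizers in $O'$, and by its choice they have the form $v$ and $v+d$.
Both are binary, so $v$ agrees with $x$ on $D$.
Thus $J=\{j:v_j\ne x_j\}$ is disjoint from $D$.
It is also the set on which $v+d$ differs from $x'$.

Let $\pi\in P$.
The point $\pi(v)\in O'$ differs from $x'=\pi(x)$ exactly on $\pi(J)$.
The point $\pi^{-1}(v+d)\in O'$ differs from $x=\pi^{-1}(x')$ exactly on $\pi^{-1}(J)$.
By~\eqref{eq:walk}, we have $\mathbb E\,w(\rho(J))=w(J)-|J\cap\bar D|$.
If $J$ met $\bar D$, then by~\eqref{eq:deficit} one of these points $u\in O'$ would satisfy $\hat\alpha^\top(u-v)\ge1$.
This gives $\alpha^\top(u-v)>0$, contrary to the optimality of $v$.
Hence $v$ agrees with $x$ on $\bar D$.
\end{proof}

Note that $H$ contains the stabilizer of $x$: if $\sigma(x)=x$ and $\pi\in P$, then $\pi\sigma\in P$.

\begin{example}
Let $n$ be prime and let $\Pi$ be the group of cyclic shifts.
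For every edge, $H=\Pi$ and $\bar D=[n]$.
By Lemma~\ref{lem:walk}, no orbit of a non-constant vector occurs in a linear relation.
Counting also the all-ones vector, the width is $(2^n-2)/n+1$.
\end{example}

\section{Applications}\label{sec:app}

We apply the tools of Section~\ref{sec:groups} to three types of symmetry that occur in BD.
Throughout, $x$ is a binary matrix with $m$ rows and $k\ge2$ columns.

\paragraph{Column Symmetries}
Let $\sym{k}$ permute the columns.
The aggregation theorem of~\cite{HR} is the case $m=1$, and it also applies to cuts supported in a single row.
For general cuts, the optimal width is as follows.

\begin{theorem}\label{thm:column}
The support functions of the column orbits of non-zero matrices without an all-ones row are linearly independent modulo linear functions.
Moreover,
\[
  \wid(\B{m\times k},\sym{k})=m-1+\sum_{j=0}^m(-1)^{m-j}\binom mj\binom{k+2^j-1}{k}.
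\]
\end{theorem}
\begin{proof}
An all-ones row $i$ contributes $\lambda_i(\alpha)=\sum_j\alpha_{ij}$ to $h_O$.
The function $\lambda_i$ is itself the support function of an orbit, which consists of one constant-row matrix.
Hence $\lambda_1,\dots,\lambda_m$ and the functions in the statement span all $h_O$.
Every linear function invariant under $\sym{k}$ is a combination of the $\lambda_i$.
It thus suffices to show that this spanning family is linearly independent.
The formula then follows from Proposition~\ref{prop:dim} by counting multisets of $k$ columns, using inclusion--exclusion over the all-ones rows.

Suppose that there is a non-trivial relation.
Since the $\lambda_i$ are independent, it involves a matrix with a non-constant row.
Among the matrices whose orbits occur in the relation, let $x$ have the most non-constant rows.
Let $t_1,\dots,t_q$ be its distinct columns, where $q\ge2$.

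The graph of a $0/1$-polytope is a hypercube or Hamilton-connected~\cite{NP}, so it has a Hamiltonian cycle whenever it has at least three vertices.
We may therefore number the columns such that $[t_i,t_{i+1}]$ is an edge of $C=\conv\{t_1,\dots,t_q\}$ for all $i\in[q]$, with $t_{q+1}=t_1$.
For $q=2$, the only edge is used twice.
After permuting columns, $x$ starts with $t_1,\dots,t_q$.
Let $x'$ arise by replacing column $i$ with $t_{i+1}$ for all $i\in[q]$.

Consider an objective whose $i$-th column exposes the edge $[t_i,t_{i+1}]$ of $C$ for $i\le q$, and the vertex of $C$ given by column $i$ of $x$ for $i>q$.
A matrix in the orbit of $x$ is optimal if and only if its $i$-th column is $t_i$ or $t_{i+1}$ for $i\le q$ and its other columns agree with $x$.
Its first $q$ columns must then contain each $t_i$ once, which leaves only $x$ and $x'$.
Hence $x$ and $x'$ are adjacent.

In Lemma~\ref{lem:walk}, the set $D$ meets every non-constant row of $x$.
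The group $H$ contains a cyclic shift of the first $q$ columns and all exchanges of equal columns of $x$, so it is transitive on the columns.
Thus $\bar D$ contains all entries of the non-constant rows.
The lemma yields a matrix $v$, from another orbit in the relation, that agrees with $x$ on these rows.
By the choice of $x$, the other rows of $v$ are constant.
Both $x$ and $v$ have a non-constant row and belong to our family, so neither has an all-ones row.
Hence $v=x$, a contradiction.
\end{proof}

The width is $k$ for one row and $\binom{k+3}3-2k$ for two rows.
For fixed $m$, it is $(1+o(1))\,k^{2^m-1}/(2^m-1)!$ as $k\to\infty$.

Theorem~\ref{thm:column} also controls larger groups.
For $\gamma\in\R^m$, let $O^\gamma$ be the set of maximizers of the objective $(\gamma,\dots,\gamma)$ in an orbit $O$.
The directional derivative of $h_O$ at this objective is $h_{O^\gamma}$.
Consequently,
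\begin{equation}\label{eq:face}
  \sum_Oc_Oh_O=0\quad\Longrightarrow\quad\sum_Oc_Oh_{O^\gamma}=0.
\end{equation}

\paragraph{Identical Blocks}
Suppose that the columns describe $k$ interchangeable blocks, each with its own internal symmetries.
Formally, let $\Gamma\le\sym{m}$ be any group and let $Y\subseteq\B{m}$ be non-empty and $\Gamma$-invariant.
The wreath product $\Gamma\wr\sym{k}$ acts on $Y^k$ by permuting the columns and applying a separate element of $\Gamma$ to each of them.
If $\Gamma$ has $q$ orbits on $Y$, there are $N_k=\binom{k+q-1}k$ orbits on $Y^k$.

\begin{theorem}\label{thm:block}
We have
\[
  N_{k-1}-1\le\wid(Y^k,\Gamma\wr\sym{k})\le N_k-1.
\]
There is an aggregation of width $N_k-1$, size $O(mk|Y|N_k)$, and loss $0$ without integrality conditions.
For $\Gamma=\sym{m}$ and $Y=\B{m}$, the least width is exactly $N_k-1=\binom{m+k}k-1$.
\end{theorem}
\begin{proof}
For the upper bound, we use a dynamic programming network in the manner of~\cite{MRC}.
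Its nodes are the vectors $a\in\Z^q_{\ge0}$ with $\|a\|_1\le k$.
For $\|a\|_1<k$ and each $t$ in the $i$-th orbit of $Y$, there is an arc from $a$ to $a+e_i$ with label $t$.
This gives at most $k|Y|N_k$ arcs.
The paths of length $k$ starting at $0$ correspond to the matrices in $Y^k$, and their end nodes correspond to the orbits.

Send one unit of flow from $0$ to the last layer.
Let column $j$ of $x$ be the flow-weighted sum of the labels on the $j$-th layer of arcs, and let $\zeta_O$ be the flow entering the node of $O$.
By flow decomposition, the possible pairs $(x,\zeta)$ form the convex hull of the points $(x,e_O)$ with $x\in O$.
As in Proposition~\ref{prop:dim}, the functions $L_\alpha(\zeta)=\sum_Oh_O(\alpha)\zeta_O$ give an aggregation with loss $0$.
Since $\sum_O\zeta_O=1$, one variable can be eliminated from the cuts.

For the lower bound, choose $\gamma$ such that $t\mapsto\gamma^\top t$ is injective on $\B{m}$.
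Let $t_i$ maximize $\gamma$ in the $i$-th orbit of $Y$, numbered such that $\gamma^\top t_1$ is smallest.
Each $O^\gamma$ is a single column orbit with columns among $t_1,\dots,t_q$, and it determines $O$.
Let $O^\circ$ arise from $O^\gamma$ by setting the all-ones rows to zero.
This subtracts the same vector $e$ from each column and changes the support function by a linear function.

Consider the $N_{k-1}$ orbits for which $O^\gamma$ uses the column $t_1$.
For these, $O^\circ$ determines $O$, because its column of smallest $\gamma$-value is $t_1-e$, which reveals $e$.
Exactly one of them has $O^\circ=\{0\}$, and its function $h_{O^\gamma}$ is linear.
By Theorem~\ref{thm:column}, the other $h_{O^\gamma}$ are linearly independent modulo linear functions.
All $N_{k-1}$ functions $h_{O^\gamma}$ are therefore affinely independent.
By~\eqref{eq:face}, so are the corresponding $h_O$.

For $\Gamma=\sym{m}$ and $Y=\B{m}$, take $\gamma$ strictly decreasing in addition.
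The representatives are the vectors $(1,\dots,1,0,\dots,0)$.
If $O^\circ\ne\{0\}$, the all-ones rows of $O^\gamma$ are exactly those above the first non-zero row of $O^\circ$, so $O^\circ$ determines $O$.
The remaining $m+1$ orbits yield affinely independent linear functions $h_{O^\gamma}$.
The same argument now shows that all $N_k$ functions $h_O$ are affinely independent.
\end{proof}

All coefficients $h_O(\alpha)$ of a cut result from one longest path computation in the network.
The bounds are asymptotically equal when $q\ge2$ and $q=o(k)$, since $N_k/N_{k-1}=1+(q-1)/k$.
In general, $N_k\le qN_{k-1}\le N_{k-1}^2$.
Hence, whatever the internal group $\Gamma$ is, aggregations of polynomial width exist if and only if the number of orbits is polynomial.

\paragraph{Assignment Problems}
In bin packing and machine scheduling, $k$ identical items are assigned to $m$ identical slots.
Here $X$ consists of the matrices whose columns are unit vectors, and $\sym{m}\times\sym{k}$ permutes rows and columns.
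The models in~\cite{HR} aggregate over the items and keep separate cuts for each slot.
Aggregating general cuts over both items and slots takes many more variables.

\begin{proposition}
Let $p_m(k)$ be the number of partitions of the integer $k$ into at most $m$ parts.
Then $\wid(X,\sym{m}\times\sym{k})=p_m(k)-1$.
\end{proposition}
\begin{proof}
The orbits correspond to the partitions given by the row sums.
For strictly decreasing $\gamma$, the set $O^\gamma$ is the column orbit whose row sums are non-increasing.
For the partition with one part, $h_{O^\gamma}$ is linear.
The other sets $O^\gamma$ are distinct column orbits of non-zero matrices without an all-ones row.
By Theorem~\ref{thm:column} and~\eqref{eq:face}, all $h_O$ are affinely independent, and Proposition~\ref{prop:dim} applies.
\end{proof}

\subsection*{Conclusion}
For products of symmetric groups, aggregating Benders cuts at linear size requires neither new integer variables nor a weak relaxation, and Theorem~\ref{thm:tradeoff} gives the optimal size for every accuracy.
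For column symmetries and identical blocks of fixed dimension, aggregation remains possible with polynomial size and no loss, and we have determined the number of variables exactly or asymptotically.

The lower bounds on the width concern models that accept arbitrary cuts and spend one inequality on each.
They do not exclude smaller models for special families of cuts, or models that add variables with every cut.
We have made no computational study, and the constants in~\cite{AKS} are large.
With Batcher's networks~\cite{batcher}, the same construction has size $O(n\log^2(2/\varepsilon))$.
Finally, in all transitive cases for which we computed the width on $\B{n}$ exactly, it is the number of binary orbits minus one.
We do not know whether this holds for every transitive group.

\end{document}
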